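\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fro}{{\mathrm{F}}}
\newcommand{\Sch}{{\mathrm{S}_p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Od}{\mathcal{O}(d)}
\DeclareMathOperator{\tr}{tr}

\title[A short proof of the LOT Wassmap guarantee]{A short proof of the
approximation guarantee for linearized Wasserstein dimensionality reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Cloninger, Hamm,
Khurana and Moosm\"uller on the accuracy of multidimensional scaling with
approximate Wasserstein distances. The original proof combines a best low-rank
approximation argument with a perturbation theorem for the Procrustes problem.
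We need neither. For a suitable alignment, the embedding error solves a linear
equation with positive semidefinite coefficients, and one application of the
Cauchy--Schwarz inequality bounds it. Under the same hypotheses, the constant
improves from $1+\sqrt2$ to $1/\sqrt2$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Images, documents and point clouds are often modeled as probability measures
$\mu_1,\dots,\mu_N$ on $\R^n$. Measures with finite second moment form the
Wasserstein space $W_2(\R^n)$, whose metric is
\[
  W_2(\mu,\nu)=\inf_{\pi}\Big(\int\|x-y\|^2\,d\pi(x,y)\Big)^{1/2},
\]
with $\pi$ ranging over the couplings of $\mu$ and $\nu$. Applying
multidimensional scaling (MDS) to these distances gives low-dimensional
coordinates for the data, as in the Wassmap algorithm \cite{HHK}. Exact
distances are expensive, so Cloninger, Hamm, Khurana and Moosm\"uller
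\cite{CHKM} proposed \emph{LOT Wassmap}, which approximates them by linearized
optimal transport (LOT). Their main theorem \cite[Theorem 3.3]{CHKM} bounds the
embedding error that any such approximation can cause.

This paper makes two contributions:
\begin{enumerate}
\item \textbf{A simpler proof}: We derive that theorem from one matrix
identity, equation \eqref{eq:key}. The only tools beyond basic norm
inequalities are the polar decomposition and Weyl's inequality, and the
original argument already uses both.
\item \textbf{A better bound}: The constant drops by a factor of $2+\sqrt2$.
The same identity gives this improvement in every Schatten norm.
\end{enumerate}

\subsection{Previous work}
Let the columns of $Y$ be the true coordinates. MDS receives a perturbed Gram
matrix $B=Y^\top Y+E$ and returns a factor $Z$ of its rank-$d$ truncation. The
proof in \cite{CHKM} has two stages. First, Mirsky's inequality shows that the
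truncation is a best approximation of $B$, whence
$\|Z^\top Z-Y^\top Y\|_\fro\le2\|E\|_\fro$. Second, closeness of these Gram
matrices is converted into closeness of their factors. This second stage holds
most of the work. It is supplied by the Procrustes perturbation theorem of
Arias-Castro, Javanmard and Pelletier \cite[Theorem 1]{AJP}, on which later
analyses of MDS also rely \cite{SSH,VA}.

The shortest alternative known to us keeps both stages and uses the inequality
\[
  \min_{Q\in\Od}\|Z-QY\|_\fro^2\le
  \frac{\|Z^\top Z-Y^\top Y\|_\fro^2}{2(\sqrt2-1)\,\sigma_d(Y)^2}
\]
of Tu et al.\ \cite[Lemma 5.4]{Tu} for the second. This gives the constant
$(2\sqrt2-2)^{-1/2}\approx1.10$, even for large $E$. The work then lies in
proving the displayed inequality, which is a lower bound for a quartic
polynomial in $Z$ and is specific to the Frobenius norm. Pumir, Singer and
Boumal \cite{PSB} build on it to obtain a better local constant. A third route
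combines eigenspace perturbation with a perturbation bound for the matrix square
root \cite{MWCC}.

Our argument borrows several classical ideas. Multiplying the perturbation by an
eigenvector basis is the residual method of Davis and Kahan \cite{DK}. Reading
$S^2-P^2=P(S-P)+(S-P)S$ as a linear (Sylvester) equation for $S-P$ is the
standard way to compare positive square roots \cite{vHA,Schmitt}. Aligning
configurations by a polar factor is also standard: the optimal Frobenius
alignment comes from $YZ^\top$ \cite{Schonemann}, and the alignment in
\cite{AJP} comes from $ZY^\dagger$. We take the polar factor of $YV$, where $V$
holds the eigenvectors computed by MDS. With this choice, the whole rectangular
error $Z-QY$ solves a single Sylvester equation with right-hand side $V^\top E$.
We have not seen this observation elsewhere.

\subsection{Approximation guarantees}

\begin{theorem}[Informal version of Theorem \ref{thm:main}]
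Suppose the squared Wasserstein distances of the data are within $\tau_1$ of the
squared distances of a configuration $Y$ in $\R^d$, and are computed with error
at most $\tau_2$. If $\tau_1+\tau_2$ is small, then MDS recovers $Y$, up to a
rigid motion, with error at most $\|Y^\dagger\|N(\tau_1+\tau_2)/\sqrt2$.
\end{theorem}

Two comments on its scope:
\begin{itemize}
\item The smallness condition is exactly that of \cite{CHKM}. We use it to make
one coefficient of the Sylvester equation positive definite.
\item The theorem takes $\tau_2$ as given. The estimates of $\tau_2$ for
particular transport solvers in \cite[Sections 4 and 5]{CHKM} are separate
results, which we neither use nor reprove.
\end{itemize}

\subsection{Organization of the paper}
Section \ref{sec:notation} fixes notation and recalls the two algorithms.
Section \ref{sec:main} contains the proof. Section \ref{sec:conditions} explains
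the standing assumptions, and Appendix \ref{app:schatten} treats Schatten norms.

\section{Notation and Background}\label{sec:notation}

\subsection{Linear Algebra Preliminaries}
We write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the singular values of $A$,
and $A_d$ for its singular value decomposition (SVD) truncated to the first $d$
terms. The spectral and Frobenius norms are $\|A\|$ and $\|A\|_\fro$, and
$\langle A,C\rangle=\tr(AC^\top)$. The notation $A\succeq C$ means that $A-C$ is
symmetric positive semidefinite, and $\Od$ is the orthogonal group. If
$Y\in\R^{d\times N}$ has rank $d$, its pseudoinverse satisfies
$\|Y^\dagger\|=1/\sigma_d(Y)$. We use two textbook facts.
\begin{itemize}
\item \emph{Polar decomposition.} For $A\in\R^{d\times d}$ there is $Q\in\Od$
with $QA\succeq0$. Indeed, if $A=U\Sigma W^\top$ is an SVD, take $Q=WU^\top$.
\item \emph{Weyl's inequality.} We have $\sigma_d(A+E)\ge\sigma_d(A)-\|E\|$.
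This is the triangle inequality applied to
$\sigma_d(A)=\max_{\dim L=d}\min_{x\in L,\,\|x\|=1}\|Ax\|$.
\end{itemize}

\subsection{Multidimensional scaling}\label{sec:mds}
We identify points $y_1,\dots,y_N$ with the matrix $Y$ having these columns, and
call $Y$ \emph{centered} if $Y\one=0$, where $\one=(1,\dots,1)^\top$. Put
$J=I-\frac1N\one\one^\top$. The squared distances $\Delta_{ij}=\|y_i-y_j\|^2$ of
a centered configuration satisfy
\begin{equation}\label{eq:gram}
  -\tfrac12J\Delta J=Y^\top Y,
\end{equation}
because $\Delta=q\one^\top+\one q^\top-2Y^\top Y$ with $q_i=\|y_i\|^2$, while
$J\one=0$ and $YJ=Y$.

Given squared dissimilarities $\Lambda\in\R^{N\times N}$ and a dimension $d$,
MDS computes
\begin{equation}\label{eq:mds}
  B=-\tfrac12J\Lambda J,\qquad B_d=VS^2V^\top,\qquad Z=SV^\top,
\end{equation}
and returns the columns of $Z$.\footnote{Thus $Z^\top Z=B_d$, as in the proofs
of \cite{CHKM}. The listing \cite[Algorithm 1]{CHKM} omits the square root of
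the singular values.} Here $V\in\R^{N\times d}$ holds the leading singular
vectors, and $S\succeq0$ is diagonal with $S_{ii}^2=\sigma_i(B)$. In particular,
\begin{equation}\label{eq:eig}
  V^\top V=I,\qquad ZV=S,\qquad V^\top B=SZ.
\end{equation}

\subsection{LOT Wassmap}\label{sec:lot}
The algorithm \cite[Algorithm 2]{CHKM} takes samples $w_1,\dots,w_m$ of a
reference measure and estimates a transport map $T_i$ from the reference to each
$\mu_i$. Let $t_i\in\R^{mn}$ be the concatenation of the vectors
$m^{-1/2}T_i(w_k)$, $k=1,\dots,m$. Then $\|t_i-t_j\|$ is the \emph{empirical
linearized Wasserstein-2 distance}. The algorithm forms the centered matrix
$T=[t_1\,\cdots\,t_N]J$, computes $T_d=USV^\top$, and returns $Z=SV^\top$.

\section{Main Theorem and its proof}\label{sec:main}

\subsection{MDS Perturbation Bound}
We compare $Z$ with $Y$ directly through the eigenvector equation in
\eqref{eq:eig}. Multiplication by $V^\top$ annihilates the discarded part
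$B-B_d$, so the truncation error never has to be estimated.

\begin{lemma}\label{lem:key}
Let $Y\in\R^{d\times N}$, $s=\sigma_d(Y)$, and $B=Y^\top Y+E$ with
$\|E\|<s^2/2$. Let $B_d=VS^2V^\top$ and $Z=SV^\top$ be as in \eqref{eq:mds}.
Then
\[
  \min_{Q\in\Od}\|Z-QY\|_\fro\le\frac{\|E\|_\fro}{\rho},
  \qquad\text{where }\rho=\sqrt{s^2-2\|E\|}.
\]
\end{lemma}

\begin{proof}
Choose $Q\in\Od$ with $P:=QYV\succeq0$, and put $D=Z-QY$, so that $DV=S-P$.
Since $P$ is symmetric, $V^\top Y^\top Y=PQY$. Hence \eqref{eq:eig} gives
$V^\top E=SZ-PQY=PD+(S-P)Z$, that is,
\begin{equation}\label{eq:key}
  V^\top E=PD+D\,(VSV^\top).
\end{equation}
Multiplying $V^\top E=SZ-PQY$ on the right by $V$ gives $P^2=S^2-V^\top EV$. By
Weyl's inequality $S^2\succeq(s^2-\|E\|)I$, so $P^2\succeq\rho^2I$, and
therefore $P\succeq\rho I$. Now take the inner product of \eqref{eq:key} with
$D$. As $VSV^\top\succeq0$,
\[
  \rho\|D\|_\fro^2\le\tr(D^\top PD)+\tr(DVSV^\top D^\top)
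  =\langle V^\top E,D\rangle\le\|E\|_\fro\|D\|_\fro.\qedhere
\]
\end{proof}

\subsection{Main Theorem}
The following is \cite[Theorem 3.3]{CHKM}, with $1/\sqrt2$ in place of
$1+\sqrt2$. That theorem inherits from \cite[Corollary 3.2]{CHKM} the assumption
that the $y_i$ are centered and span $\R^d$. We state the assumption explicitly,
and show in Section \ref{sec:conditions} that it cannot be dropped.

\begin{theorem}\label{thm:main}
Let $\mu_i,\nu_i\in W_2(\R^n)$ and $y_i\in\R^d$, for $1\le i\le N$, where the
$y_i$ are centered, span $\R^d$, and satisfy $\|y_i-y_j\|=W_2(\nu_i,\nu_j)$. Let
$\lambda_{ij}\in\R$, and assume that for all $i,j$,
\[
  |W_2(\mu_i,\mu_j)^2-W_2(\nu_i,\nu_j)^2|\le\tau_1,\qquad
  |W_2(\mu_i,\mu_j)^2-\lambda_{ij}^2|\le\tau_2.
\]
Assume also that
\begin{equation}\label{eq:small}
  \|Y^\dagger\|\sqrt N\,(\tau_1+\tau_2)^{1/2}\le\frac1{\sqrt2}.
\end{equation}
Then the output $Z$ of MDS with input $\Lambda=(\lambda_{ij}^2)$ satisfies
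\begin{equation}\label{eq:main}
  \min_{Q\in\Od}\|Z-QY\|_\fro\le\frac1{\sqrt2}\,\|Y^\dagger\|\,N(\tau_1+\tau_2).
\end{equation}
\end{theorem}

\begin{proof}
Put $\tau=\tau_1+\tau_2$ and $s=\sigma_d(Y)=1/\|Y^\dagger\|$. By
\eqref{eq:gram}, $B=Y^\top Y+E$ with $E=-\frac12J(\Lambda-\Delta)J$. The entries
of $\Lambda-\Delta$ lie in $[-\tau,\tau]$ and $J$ is an orthogonal projection,
so \eqref{eq:small} gives
\[
  \|E\|\le\|E\|_\fro\le N\tau/2\le s^2/4.
\]
Lemma \ref{lem:key} thus applies with $\rho\ge s/\sqrt2$, and bounds the error
by $N\tau/(\sqrt2\,s)$.
\end{proof}

The guarantee for LOT Wassmap follows as in \cite[Corollary 3.4]{CHKM}.

\begin{corollary}
If the hypotheses of Theorem \ref{thm:main} hold for the empirical linearized
distances $\lambda_{ij}=\|t_i-t_j\|$, then the output of LOT Wassmap satisfies
\eqref{eq:main}.
\end{corollary}

\begin{proof}
Applying \eqref{eq:gram} to $T$ gives $B=T^\top T$. Hence $T_d=USV^\top$ yields
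$B_d=VS^2V^\top$, and $SV^\top$ is also the output of MDS with input $\Lambda$.
\end{proof}

\section{Conditions on $Y$ and $\Lambda$}\label{sec:conditions}

This section is not needed for the proof. It checks that the standing
assumptions lose nothing from the original statement.

\subsection{Centering}
Translating the $y_i$ preserves their distances, so centering is only a
normalization. It is nevertheless required. Since $B\one=0$, the output $Z$ is
centered. When $\tau_1=\tau_2=0$, the conclusion reads $Z=QY$, which forces
$Y\one=0$.

\subsection{Spanning}
Without this assumption, \eqref{eq:main} fails for every choice of constant.
Take $n=d=2$, $N=3$, a small $t>0$, and
\[
  Y=\begin{bmatrix}-1&0&1\\0&0&0\end{bmatrix},\qquad
  X=\begin{bmatrix}-1&0&1\\t&-2t&t\end{bmatrix}.
\]
Let $\nu_i=\delta_{y_i}$, $\mu_i=\delta_{x_i}$ and $\lambda_{ij}=\|x_i-x_j\|$.
All other hypotheses hold with $\tau_1=9t^2$ and $\tau_2=0$, so the right side
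of \eqref{eq:main} is $O(t^2)$. But $Z^\top Z=X^\top X$ and $QY$ has rank one,
so Weyl's inequality gives $\|Z-QY\|_\fro\ge\sigma_2(Z)=\sqrt6\,t$ for every
$Q$.

\subsection{Symmetry}
Here, as in \cite{CHKM}, MDS presupposes a truncated SVD of the form
$VS^2V^\top$. Our proof applies whenever there is one, and does not otherwise
use symmetry of $\Lambda$. If $\Lambda$ is symmetric, the hypotheses of
Theorem \ref{thm:main} guarantee this form. Indeed, $B\succeq-\frac14s^2I$ and
$\sigma_d(B)\ge\frac34s^2$, so the $d$ eigenvalues of largest modulus are
positive. In particular, \eqref{eq:mds} then agrees with the version of MDS that
keeps the $d$ largest eigenvalues. A nonsymmetric $\Lambda$ can always be
replaced by $\frac12(\Lambda+\Lambda^\top)$ without increasing $\tau_2$.

\appendix

\section{Bounds in Schatten norms}\label{app:schatten}

Let $\|A\|_\Sch$ be the $\ell^p$ norm of the singular values of $A$. On the way
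to their main theorem, the authors of \cite{CHKM} prove an MDS bound in these
norms \cite[Corollary 3.2]{CHKM}. Identity \eqref{eq:key} recovers that bound
too, with the smaller constant and with smallness required only in the spectral
norm. The proof uses the classical device of shifting both coefficients of a
Sylvester equation, as in \cite{DK}.

\begin{corollary}
Let $Y\in\R^{d\times N}$ be centered of rank $d$, with squared distance matrix
$\Delta$, and let $Z$ be the output of MDS with input $\Lambda$. If
$\|Y^\dagger\|^2\|\Lambda-\Delta\|\le\frac12$, then a single $Q\in\Od$ satisfies
\[
  \|Z-QY\|_\Sch\le\frac1{\sqrt2}\,\|Y^\dagger\|\,\|\Lambda-\Delta\|_\Sch
  \qquad\text{for all }p\in[1,\infty].
\]
\end{corollary}

\begin{proof}
Keep the notation of Lemma \ref{lem:key} and its proof, with
$E=-\frac12J(\Lambda-\Delta)J$. Again $\|E\|\le s^2/4$, so $\rho\ge s/\sqrt2$.
Put $M=VSV^\top$ and $c=\|M\|$, and rewrite \eqref{eq:key} as
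\[
  (P+cI)D=V^\top E+D(cI-M).
\]
Since $P+cI\succeq(\rho+c)I$ and $\|cI-M\|\le c$, we obtain
$(\rho+c)\|D\|_\Sch\le\|E\|_\Sch+c\|D\|_\Sch$. Hence
$\rho\|D\|_\Sch\le\|E\|_\Sch\le\frac12\|\Lambda-\Delta\|_\Sch$.
\end{proof}

\end{document}
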